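# EXACT ALIGNMENT IN MANIFOLD LEARNING BEYOND GENERIC SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Local manifold learning methods read global coordinates off the null space of an alignment matrix. For generic points in dimension $d$, this is known to succeed exactly when a combinatorial overlap ratio $\kappa$ of the local patches is at least $d+1$. We determine how much genericity is needed. We show that every failure is witnessed by a sparse system of algebraic relations among the points. It follows that for $\kappa>d+1$, with high probability, recovery is exact for every configuration within an inverse polynomial distance of a random sample of $N$ points, simultaneously for all choices of patches. If the number of patches tends to infinity and is $N^{o(1)}$, the largest such distance is $N^{-\kappa/(\kappa-d-1)+o(1)}$. For $\kappa=d+1$ and $s$ patches the exponent is $(d+1)(s-1)$, and this is sharp for infinitely many $s$.

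## 1. INTRODUCTION

Consider data $x_v=\psi(\tau_v)$, $v=1,\dots,N$, on a manifold parameterized by an unknown map $\psi$, with $\tau_v\in\mathbb R^d$. Local methods such as LTSA [15] compute coordinates on overlapping subsets of the data, called sections. They then combine these coordinates in an alignment matrix, whose null space should consist of the affine functions of the $\tau_v$ and nothing else.

Zha and Zhang [13, Theorems 3.2 and 3.3] gave a necessary condition and a stronger sufficient condition for this, and asked for conditions that are both; see also [11, 14]. For *generic* points the answer follows from Whiteley's work on scene analysis [10], as Gortler, Gotsman, Liu and Thurston observed [5]. It is the counting condition $\kappa\ge d+1$ of Section 3. Another proof, with extensions to matroids, was recently given in [3].

Genericity is a demanding hypothesis. Points with finitely many digits are never generic, and the generic theorem does not say how far a sample is from failure. Moreover, sections are chosen after the data are seen, so a guarantee should cover all choices at once. The closest uniform results we know are in coding theory [1]. They concern random points over a finite field, require an excess of overlap proportional to $N$, and use a field of size exponential in the number of sections.

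In this paper we prove a theorem on the null space for arbitrary points (Theorem 3.2) that contains the sufficient conditions of both [13] and [10]. From it we obtain an explicit neighborhood of a random sample in which recovery is exact (Theorem 4.1). Any fixed excess of $\kappa$ over $d+1$ gives a neighborhood of inverse polynomial radius, whatever the number and sizes of the sections. Theorem 5.1 gives matching examples. Bounds on the smallest nonzero eigenvalue, such as those in [6], cannot yield this radius by the usual perturbation argument (Example 2).

Several ingredients are borrowed. Pairing a stress with the derivative of a system of equations is standard in rigidity theory; compare [2]. The cube counting in Lemma 4.1 is the method of metric entropy estimates [12], and the use of forests in Section 5 goes back to Tay [9]. The main new step is a filtration of the stress space by moments, in the proof of Theorem 3.2.

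NOTATION. Throughout, $k=d+1$, $T=[\tau_1,\dots,\tau_N]$, and $p_v=(1,\tau_v)\in\mathbb R^k$. The vector of ones is $e$, the null space is $\mathcal N(\cdot)$, and $\|\cdot\|$ is the largest absolute value of an entry. The columns of $T$ indexed by $B$ form $T_B$. We call $T$ *generic* if its entries are algebraically independent over $\mathbb Q$, and *in general position* if any $k$ of the $p_v$ are linearly independent.

## 2. AN ILLUSTRATIVE EXAMPLE

Take $d=1$, six points, and the sections

$$\{1,2,4\},\qquad\{1,3,5\},\qquad\{2,3,6\},\qquad\{4,5,6\}.$$

Any two sections share just one point, so the sufficient conditions of [13] do not apply. The overlap ratio defined below equals $2$, so generic points are recovered. The equally spaced points $\tau_v=v$ are not: the vector $(0,0,8,0,16,32)^T$ is affine on each section but is not affine globally. Its graph is the classical complete quadrilateral.

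For this pattern, failure is one algebraic condition on six points. A random sample offers about $N^6$ choices of six points, which suggests that a displacement of about $N^{-6}$ can produce a failure. Sections 4 and 5 confirm this exponent.

For larger patterns such a count is unreliable. When points lie in three or more sections, incidence theorems like that of Pappus can make the conditions for failure dependent. The number of patterns also grows very quickly. The next section deals with both difficulties.

## 3. THE NULL SPACE FOR ARBITRARY POINTS

A *collection of sections* is a family $I_1,\dots,I_s$, $s\ge2$, of index sets covering $\{1,\dots,N\}$. Let $P_i$ be the orthogonal projection onto the orthogonal complement of $\mathrm{span}[e,T_{I_i}^T]$, and let $S_i$ be the selection matrix of $I_i$. The alignment matrix is $\Phi=\sum_iS_iP_iS_i^T$. Its summands are positive semidefinite, so $z\in\mathcal N(\Phi)$ if and only if there are $f_1,\dots,f_s\in\mathbb R^k$ with

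$$z_v=p_v\cdot f_i\qquad(v\in I_i).\tag{3.1}$$

The collection *recovers* $T$ if $\mathcal N(\Phi)=\mathrm{span}[e,T^T]$. As in [13], two index sets are *fully overlapped* if the vectors $p_v$ indexed by their intersection span $\mathbb R^k$.

**Definition 3.1.** *For a partition $\mathcal P$ of the sections into $t\ge2$ groups, let $J_1,\dots,J_t$ be the unions of the groups, and put*

$$c(\mathcal P)=\sum_{a=1}^t|J_a|-N.$$

*The* overlap ratio *of the collection is the minimum of $c(\mathcal P)/(t-1)$ over all such partitions.*

This is the weak partition connectivity used in [1]. For $\kappa\ge k$, define $\gamma=\gamma(\kappa,s)$ by

$$\frac1\gamma=1-\frac k\kappa+\frac1{\kappa(s-1)}.\tag{3.2}$$

Thus $\gamma(k,s)=k(s-1)$, while $\gamma(\kappa,s)<\kappa/(\kappa-k)$ for $\kappa>k$.

For a family $\mathcal J=(J_a)$ of index sets, let $M_{\mathcal J}$ be the matrix of the linear map

$$(f,z)\longmapsto(p_v\cdot f_a-z_v)_{a,\ v\in J_a}.$$

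A *stress* is a vector $\omega=(\omega_{va})$ in its left null space. Equivalently,

$$\sum_v\omega_{va}p_v=0\quad\text{for all }a,\qquad\sum_a\omega_{va}=0\quad\text{for all }v.\tag{3.3}$$

We first recall the necessary half of Whiteley's count.

**Theorem 3.1** ([10]). *If each $[e,T_{I_i}^T]$ has full column rank and the overlap ratio is less than $k$, the collection does not recover $T$.*

*Proof.* Choose a partition with $c(\mathcal P)<k(t-1)$. The matrix $M_{\mathcal J}$ of its unions has nullity at least $kt-c(\mathcal P)>k$. By the rank assumption, $(f,z)\mapsto z$ embeds its null space in $\mathcal N(\Phi)$. ∎

The next definition describes the possible obstructions when the count is satisfied.

**Definition 3.2.** *Let $|B|=n$ and $1\le q\le n$. We say that $T_B$ is $q$-*degenerate* if there are an integer $h\ge0$ and a family $\mathcal C$ of at most $n+q$ nonempty subsets of $B$, each of size at most $k+1$, with the following property. All minors of order $h+1$ of $M_{\mathcal C}$, regarded as polynomials in the $dn$ coordinates, vanish at $T_B$, and their gradients there span a space of dimension at least $q$. Repetitions in $\mathcal C$ are allowed.*

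This definition makes no reference to the sections, and $\mathcal C$ has total size $O(n)$.

**Theorem 3.2.** *Let $T$ be arbitrary, and suppose that a collection of $s$ sections does not recover $T$. Then there is a partition $\mathcal P$ into $t\ge2$ groups such that*

*1) no two of the unions $J_a$ are fully overlapped;*

*2) if $\kappa\ge k$ and $c(\mathcal P)\ge\kappa(t-1)$, then some $T_B$ is $q$-degenerate, with*

$$|B|\le\min(N,\kappa s),\qquad q\ge|B|/\gamma(\kappa,s).$$

*Proof.* Take $z\in\mathcal N(\Phi)$ outside $\mathrm{span}[e,T^T]$ and choose vectors as in (3.1). Group the sections that have the same vector. This gives $t\ge2$ groups with distinct vectors $f_1,\dots,f_t$. Since $f_a-f_b$ is orthogonal to $p_v$ for $v\in J_a\cap J_b$, part 1) holds. We prove part 2) in four steps.

*Step 1: counting stresses.* Let $m_v$ be the number of sets $J_a$ containing $v$. Remove points from these sets one at a time, keeping every $m_v\ge1$, until

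$$c:=\sum_v(m_v-1)=\lceil\kappa(t-1)\rceil\le\kappa s.$$

The matrix $M_{\mathcal J}$ now has $c+N$ rows and $kt+N$ columns. Its null space contains the $k$-dimensional space of solutions with all $f_a$ equal, and also our solution $(f,z)$. So its stress space $W_0$ satisfies

$$\frac{\dim W_0}{c}\ge1-\frac{k(t-1)-1}{c}\ge1-\frac k\kappa+\frac1{\kappa(t-1)}\ge\frac1\gamma.\tag{3.4}$$

*Step 2: filtering by moments.* Choose $\xi\in\mathbb R^k$ so that the numbers $g_a=\xi\cdot f_a$ are distinct. For $j\ge1$ put

$$W_j=\Big\{\omega\in W_{j-1}:\sum_a\omega_{va}g_a^j=0\text{ for all }v\Big\},\qquad V_j=\{v:m_v>j\}.$$

A stress in $W_{j-1}$ satisfies, at each point, the moment equations of orders $0,\dots,j-1$. By the Vandermonde determinant, it vanishes at every point outside $V_j$. In particular $W_{t-1}=0$.

Set $q_j=\dim W_{j-1}-\dim W_j$. Then $q_j\le|V_j|$, and

$$\sum_{j=1}^{t-1}q_j=\dim W_0,\qquad\sum_{j=1}^{t-1}|V_j|=c.$$

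By (3.4), there is a $j$ with $V_j\neq\emptyset$ and $q_j\ge|V_j|/\gamma$. Put $B=V_j$, $n=|B|$ and $q=q_j$. Then $n\le\min(N,c)$.

If $\omega\in W_{j-1}$, then $(g_a^{j-1}\omega_{va})$ satisfies (3.3) and is supported on $B$. Consider its image under the map

$$\Gamma\omega=\Big(\sum_a\omega_{va}g_a\Big)_{v\in B}.$$

That image is zero exactly when $\omega\in W_j$. Hence $\Gamma$ has rank at least $q$ on the stresses supported on $B$.

*Step 3: selecting a sparse family.* Let $\mathcal D$ be the space of vectors $(\omega_{va})$ supported on $B$ that satisfy the first equations in (3.3). Put $\Lambda\omega=(\sum_a\omega_{va})_{v\in B}$. Step 2 says that, on $\mathcal D$,

$$\operatorname{rank}(\Lambda,\Gamma)\ge\operatorname{rank}\Lambda+q.$$

The space $\mathcal D$ is spanned by minimal linear dependencies among the $p_v$ within a single set $J_a\cap B$. Each involves at most $k+1$ points. Choose at most $n$ of them whose images under $\Lambda$ form a basis of $\Lambda\mathcal D$. Then choose $q$ more, keeping the images under $(\Lambda,\Gamma)$ independent.

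Regard the chosen dependencies as vectors $u_i\in\mathbb R^B$, with supports $C_i\subset J_{a(i)}$, and let $\mathcal C=(C_i)$. As $\sigma$ ranges over the solutions of $\sum_i\sigma_iu_i=0$, the vectors

$$\sum_i\sigma_ig_{a(i)}u_i\tag{3.5}$$

form a space of dimension $q$. Each such $\sigma$ gives a stress $\omega_{vi}=\sigma_iu_i(v)$ of $\mathcal C$. Also, $x=((f_{a(i)})_i,(z_v)_{v\in B})$ lies in $\mathcal N(M_{\mathcal C})$.

*Step 4: differentiating.* Let $h$ be the rank of $M_{\mathcal C}$ at $T_B$. At a matrix of rank $h$, the differentials of the minors of order $h+1$ span the same space as the functionals $\dot M\mapsto\omega^T\dot Mx'$, where $\omega$ and $x'$ are left and right null vectors. To see this, reduce the matrix to $\mathrm{diag}(I_h,0)$ by constant row and column operations.

Consequently, the span of the gradients in Definition 3.2 contains, for each $\sigma$ above, the functional

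$$\dot T_B\longmapsto\sum_{v\in B}(0,\dot\tau_v)\cdot w_v,\qquad w_v=\sum_i\omega_{vi}f_{a(i)}.$$

If this functional is zero, the last $d$ coordinates of every $w_v$ vanish. Since $p_v\cdot w_v=z_v\sum_i\omega_{vi}=0$, the first coordinate vanishes too. The vector (3.5) equals $(\xi\cdot w_v)_v$, so it is then zero. The functionals depend linearly on $\sigma$, and therefore span a space of dimension at least $q$. ∎

Both earlier sufficient conditions follow. Theorem 3.3 of [13] assumes that the sections can be ordered so that each is fully overlapped with the union of its predecessors, or that they form two such families with fully overlapped unions. Either assumption excludes the partition in part 1). A generic $T$ has no degenerate subset, because a minor with nonzero gradient is a nonzero integer polynomial. So part 2) gives Whiteley's theorem that overlap ratio at least $k$ suffices for generic points.

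## 4. THE FINITE PRECISION CASE

We now show that a random sample is far from every degeneracy with many independent relations. In the next theorem, both the sections and $\widetilde T$ may be chosen with knowledge of the sample. The alignment matrix is that of $\widetilde T$.

**Theorem 4.1.** *There is a constant $C$, depending only on $d$, with the following property. Let $\tau_1,\dots,\tau_N$ be independent points of $[0,1]^d$ with densities bounded by $\rho$, and let $0<\delta<1$. With probability at least $1-\delta$, the following holds for all $s\ge2$ and $\kappa\ge d+1$. Every collection of $s$ sections with overlap ratio at least $\kappa$ recovers every $\widetilde T$ such that*

$$\|\widetilde T-T\|\le m^{-(d+3)}\left(\frac{\delta}{C\rho Nm^d}\right)^{\gamma(\kappa,s)},\qquad m=\min(N,\kappa s).\tag{4.1}$$

The proof needs a volume estimate with explicit dependence on the dimension. We use Milnor's bound [7]: the common zero set in $\mathbb R^j$ of any number of polynomials of degree at most $D$ has at most $D(2D-1)^{j-1}$ connected components.

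**Lemma 4.1.** *Let $X=\{F_1=\dots=F_\nu=0,\ G\ne0\}\subset\mathbb R^L$, where all degrees are less than $D$. Suppose that $\dim X\le L-q$ and $0<r\le1/(4D)$. Then the points of $[0,1]^L$ within $\|\cdot\|$-distance $r$ of a point of $X$ form a set of volume at most $4D\,36^L(2Dr)^q$.*

*Proof.* Take a cubical grid of mesh $r$. The projection of $X$ onto any set of more than $L-q$ coordinates has measure zero. We can therefore translate the grid so that none of its flats of dimension less than $q$ meets $X$.

For each closed grid cube meeting $X\cap[-r,1+r]^L$, choose a face of least dimension that meets $X$, allowing the cube itself. Let $j\ge q$ be its dimension and $E$ its affine span. The relative boundary of the face misses $X$, so its relative interior contains a whole component of $X\cap E$.

Adding a variable $u$ and the equation $uG=1$ shows, by Milnor's bound, that $X\cap E$ has at most $(2D)^{j+1}$ components. This bounds the number of chosen faces that span $E$.

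All these cubes lie in $[-2r,1+2r]^L$, so at most $2^L(3/r)^{L-j}$ flats of dimension $j$ occur. A face belongs to at most $2^L$ cubes, and the $r$-neighborhood of a cube has volume $(3r)^L$. The total volume is thus at most

$$36^L\sum_{j\ge q}(2D)^{j+1}r^j\le4D\,36^L(2Dr)^q.\qquad∎$$

*Proof of Theorem 4.1.* The constants $C_1,C_2,C_3$ below depend only on $d$. For $1\le q\le n\le N$, put

$$r(n,q)=n^{-(d+3)}\left(\frac\delta{C\rho Nn^d}\right)^{n/q}.$$

Fix $B$, $\mathcal C$ and $h$ as in Definition 3.2. Let $X\subset\mathbb R^{dn}$ be the set of configurations having the property stated there. Near each of its points, $X$ is contained in a manifold of codimension $q$, so $\dim X\le dn-q$.

The set $X$ has the form required by Lemma 4.1. The $F_i$ are the minors of order $h+1$, and $G$ is the sum of the squares of the $q\times q$ minors of their Jacobian. At most $2dn$ columns of $M_{\mathcal C}$ contain coordinates of the points. Hence $\deg F_i\le2dn$ and $\deg G\le4dn^2$, and we may take $D=5dn^2$.

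For large $C$ we have $r(n,q)\le1/(4D)$. The density of $T_B$ is at most $\rho^n$. So the probability that $T_B$ is within $r(n,q)$ of a point of $X$ is at most

$$(C_1\rho)^n\big(n^2r(n,q)\big)^q.$$

There are at most $(3N/n)^n$ choices of $B$ and $2(k+1)n$ choices of $h$. The order of the members of $\mathcal C$ is irrelevant, and there are at most $n^{k+1}$ possible members. The number of families is therefore at most

$$\binom{n^{k+1}+n+q}{n+q}\le C_2^n\,n^{k(n+q)}.$$

Since $k=d+1$, the sum of all these probabilities is at most

$$\sum_{n=1}^N\sum_{q=1}^n(C_3\rho Nn^d)^n\big(n^{d+3}r(n,q)\big)^q\le\sum_{n\ge1}n\Big(\frac{C_3\delta}{C}\Big)^n\le\delta,$$

provided $C\ge4C_3$.

Suppose that none of these events occurs. If a collection in the theorem failed to recover $\widetilde T$, Theorem 3.2 would give a $q$-degenerate $\widetilde T_B$ with $n=|B|\le m$ and $n/q\le\gamma$. The right side of (4.1) is then at most $r(n,q)$, a contradiction. ∎

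Since $m\le N$, the number of sections can be removed from the bound.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\kappa>d+1$ and $\gamma_*=\kappa/(\kappa-d-1)$. Round the sample, in any manner, to at least*

$$\big((d+1)\gamma_*+d+3\big)\log_2N+\gamma_*\log_2(C\rho/\delta)$$

*binary places. With probability at least $1-\delta$, the rounded points are recovered by every collection with overlap ratio at least $\kappa$.*

EXAMPLE 1. Let the sections be the closed neighborhoods of a $w$-vertex-connected graph on the sample. Generic recovery for $w\ge d+1$ is proved in [5, Theorem 4]. We claim that the overlap ratio is at least $w$.

Partition the vertices into sets $A_a$, with closed neighborhoods $J_a$. If some $J_a$ contains every vertex, then $c(\mathcal P)=\sum_{b\ne a}|J_b|\ge w(t-1)$. Otherwise each $J_a\setminus A_a$ separates the graph, and $c(\mathcal P)=\sum_a|J_a\setminus A_a|\ge wt$.

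Thus $O(\log N)$ digits suffice for all $(d+2)$-connected graphs at once, including graphs constructed from the data.

## 5. THE LARGEST ADMISSIBLE PERTURBATION

In this section the sample is uniform on $[0,1]^d$, and $N\to\infty$ with $d$ and $\kappa$ fixed. We show that the exponent of $N$ in (4.1) is optimal, even if the perturbed points must remain in general position.

**Theorem 5.1.** *Consider the following assertion: with probability tending to one, some $\widetilde T$ in general position with $\|\widetilde T-T\|\le N^{-\theta}$ is not recovered by some collection of $s$ sections with overlap ratio at least $\kappa$.*

*1) If $\kappa>k$ and $0<\theta<\kappa/(\kappa-k)$, the assertion holds for some $s$ independent of $N$.*

*2) If $\kappa=k$, there are infinitely many $s$ for which it holds for all $0<\theta<k(s-1)$.*

*Proof. Step 1: the overlap pattern.* Fix an integer $g\ge k$. There are graphs of girth greater than $g$ and arbitrarily large average degree [4]. In such a graph, consider the subgraphs with $s\ge2$ vertices and at least $\kappa(s-1)$ edges. Choose one, $H$, with fewest vertices, and then with fewest edges.

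Then $H$ has $n=\lceil\kappa(s-1)\rceil$ edges, and each proper vertex set $S$ with $|S|\ge2$ spans fewer than $\kappa(|S|-1)$ edges. It follows that $s>g$, that all degrees exceed $\kappa$, and that a partition into $t$ parts has at least $\kappa(t-1)$ crossing edges.

Each edge of $H$ will be a sample point. Each vertex will be the section consisting of its incident edges, and all unused points are added to one section. The overlap ratio is then at least $\kappa$.

Call an edge set *sparse* if it has at most $k(|S|-1)-1$ edges inside every $S$ with $|S|\ge2$. Put

$$y=\frac{kg-1}{\kappa g+1}\quad\text{if }\kappa>k,\qquad y=1-\frac1n\quad\text{if }\kappa=k.$$

We claim that every edge set $F$ contains a sparse set of size at least $y|F|$. For $\kappa=k$ this holds because every proper subset of the edges is sparse.

For $\kappa>k$, write $i(S)$ for the number of edges of $H$ inside $S$. Then $y\,i(S)\le k(|S|-1)-1$ whenever $|S|\ge2$. Indeed, $S$ spans a forest if $|S|\le g$, and otherwise we use $i(S)\le\kappa(|S|-1)+1$.

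Let $F'\subset F$ be maximal sparse, and call $S$ tight if $F'$ attains the sparsity bound on it. Every edge of $F\setminus F'$ lies in a tight set. By inclusion and exclusion, two tight sets sharing at least two vertices have a tight union. So distinct maximal tight sets share no edges. In each of them $F'$ contains at least a fraction $y$ of the edges of $F$, which proves the claim.

*Step 2: a manifold of failures.* For an edge $v=ab$, write $\tau_v=(\alpha_v,\beta_v)\in\mathbb R\times\mathbb R^{d-1}$. Suppose that the second coordinates of $f_a$ and $f_b$ differ for every edge. Then the equations

$$(1,\alpha_v,\beta_v)\cdot(f_a-f_b)=0\tag{5.1}$$

define $\alpha$ as a rational function of $(f,\beta)$. Row $v$ of $\partial\alpha/\partial f$ is a nonzero multiple of the functional $\dot f\mapsto p_v\cdot(\dot f_a-\dot f_b)$.

We show that the rows indexed by a sparse set $F$ are independent for generic $(f,\beta)$. Add to $F$ a new copy of any edge $ab$. The result has at most $k(|S|-1)$ edges inside every nonempty $S$, so it is a union of $k$ disjoint forests by Nash-Williams' theorem [8].

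Assign the vectors of a basis of $\mathbb R^k$ to these forests, giving $(0,1,0,\dots,0)$ to the forest containing the new edge. With these vectors in place of the $p_v$, the functionals are independent. By homogeneity, they remain independent when the edges of $F$ receive generic vectors $(1,\tau_v)$ and the new edge keeps its vector.

For generic $(\tau_v)_{v\in F}$, the equations (5.1) indexed by $F$ therefore do not force the second coordinates of $f_a$ and $f_b$ to agree. This holds for every edge $ab$, so some solution $f$ has all these differences nonzero. We have found one parameter value at which the rows in $F$ are independent. Hence they are independent generically.

There is a nonempty open set of parameters for which all the points lie in $(0,1)^d$. For example, take $\beta_v\in(0,1)^{d-1}$ and $f_a=(-u_a^2,2u_a,0,\dots,0)$, with distinct $u_a\in(0,1)$. This gives $\alpha_v=(u_a+u_b)/2$.

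Choose a generic parameter in this open set, and let $n-q$ be the rank of $\partial\alpha/\partial f$ there. By the constant rank theorem, a small neighborhood of it maps onto a manifold $X$ of codimension $q$, whose closure lies in $(0,1)^{dn}$. After shrinking $X$, we have the following two properties.

(a) For each row basis $Y$, the manifold $X$ is the graph of a Lipschitz function on an open set, expressing $(\alpha_v)_{v\notin Y}$ in terms of the other coordinates.

(b) The projection of $X$ onto any $k$ or fewer points is a submersion. Indeed, the corresponding edges form a forest, which is sparse.

*Step 3: the sample comes close to $X$.* Put $r=N^{-\theta}$. Select $n$ disjoint groups of $\lfloor N/n\rfloor$ sample indices, one for each edge. Let $Z$ count the tuples, with one point from each group, at distance less than $r$ from $X$. In this step, implied constants may depend on $X$. By (a), each tuple is counted with probability of order $r^q$, so $\mathbb EZ$ is of order $N^nr^q$.

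Consider two tuples that have the same index exactly in the positions $F\ne\emptyset$. By Steps 1 and 2, there is a row basis $Y$ with $|F\setminus Y|\le(1-y)|F|$. Condition on the first tuple, and on all coordinates of the second except the $\alpha_v$ with $v\notin Y\cup F$. By (a), if the second tuple is counted, each remaining coordinate lies in a determined interval of length $O(r)$. So both tuples are counted with probability $O(r^{2q-|F\setminus Y|})$. Summing over pairs gives

$$\frac{\operatorname{Var}Z}{(\mathbb EZ)^2}=O\Big(\sum_{F\ne\emptyset}(Nr^{1-y})^{-|F|}\Big).$$

If $\theta<1/(1-y)$, Chebyshev's inequality shows that $Z>0$ with probability tending to one.

Move a counted tuple onto $X$ by less than $r$, leaving the other points fixed. The sample is almost surely in general position, and by (b) we can choose the new position so that $\widetilde T$ is also in general position.

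By (5.1), the corresponding $f_a$ define a vector $z\in\mathcal N(\Phi)$. Every section has at least $k$ points, so if $z$ were affine, all the $f_a$ would be equal. They are not, and recovery fails.

Finally, $1/(1-y)\to\kappa/(\kappa-k)$ as $g\to\infty$ when $\kappa>k$. When $\kappa=k$, we have $1/(1-y)=k(s-1)$, and $s>g$ is unbounded. ∎

Let $R(\kappa,s)$ be the infimum of $\|\widetilde T-T\|$ over all $\widetilde T$ that fail to be recovered by some collection with at most $s$ sections and overlap ratio at least $\kappa$. Combining Theorem 5.1 with Theorem 4.1 for $\delta=1/\log N$ gives the following.

**Corollary 5.1.** *If $\kappa>d+1$, $s\to\infty$ and $\log s=o(\log N)$, then*

$$\frac{-\log R(\kappa,s)}{\log N}\longrightarrow\frac{\kappa}{\kappa-d-1}\qquad\text{in probability}.$$

*If $\kappa=d+1$, the limit is $(d+1)(s-1)$ for infinitely many fixed $s$.*

EXAMPLE 2. The smallest nonzero eigenvalue of $\Phi$ can be far smaller than this distance. Fix integers $b>k$ and $L\ge1$. Let $\ell_j(\tau)$ be the first coordinate of $\tau$ for even $j$, and one minus that coordinate for odd $j$.

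Take a section for each node of a complete $b$-ary tree with levels $0,\dots,L-1$, and an extra section containing all unused points. Give each node of level $j$ its own $b$ sample points with $\ell_j\le N^{-1/2}$; enough exist with probability tending to one. Share one of these points with each child, or all of them with the extra section if $j=L-1$. Give the root one more point $u$, with $\ell_0(\tau_u)\ge1/2$.

In any partition, each group avoiding the extra section has a deepest node, and the $b$ points of that node are shared with other groups. So the overlap ratio is at least $b$, and almost surely $\mathcal N(\Phi)=\mathrm{span}[e,T^T]$.

Set $z_u=1$, extend $z$ down the tree as a multiple of $\ell_j$ on each section of level $j$, and put $z=0$ on the unused points. The values shrink by a factor $O(N^{-1/2})$ at each level, so $z^T\Phi z=O(N^{-L})$. The Gram matrix of $[e,T^T]$, divided by $N$, has a positive definite limit. Hence the Euclidean distance from $z$ to $\mathcal N(\Phi)$ tends to one.

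The smallest nonzero eigenvalue is therefore $O(N^{-L})$, with $L$ arbitrary. By Theorem 4.1, recovery nevertheless survives every perturbation of size $N^{-b/(b-k)}$, with probability tending to one.

## 6. CONCLUDING REMARKS

Overlap ratio $d+1$ is the threshold for generic recovery. Any fixed excess over it makes recovery exact throughout an inverse polynomial neighborhood of a random sample, for all collections at once. At the threshold itself, no fixed power of $N$ suffices. Three questions remain: 1) finding the exact exponent when the number of sections is unrestricted, where our bounds are $\gamma_*$ and $(d+1)\gamma_*+d+3$; 2) constructing explicit points with $O(\log N)$ digits that have the property in Corollary 4.1; and 3) treating errors in the local coordinates that are inconsistent between sections, which the present results do not cover.
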